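# Consistent Feature Selection with Stable Lévy Random Field Priors under Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian Additive Regression Kernels (BARK) select features by letting scale parameters vanish in a sum of Gaussian kernels driven by a symmetric $\alpha$-stable random field. We prove that this selection is consistent for every $0<\alpha\le2$. We assume independent covariates with densities bounded above and below, Gaussian noise of known variance, a bounded model size, kernel locations uniform on a fixed cube, and a gamma prior on the intensity of the field.

With equal scale parameters, consistency holds for every bounded nonconstant mean function of any positive Sobolev smoothness, from discontinuous functions to polynomials, provided the kernel coefficients are capped. The cap and the number of covariates may both be as large as $\exp(n^\kappa)$ for a small $\kappa>0$. For sufficiently smooth functions no cap is needed, and the scales may differ if their total shape parameter is at most one. In the white noise model with a fixed number of covariates, both uncapped priors are consistent for every nonconstant square integrable function.

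The proofs do not compare contraction rates. Averaging out an irrelevant covariate turns the stable field into another stable field. This yields a direct bound on the Bayes factor between two nested infinite-dimensional models.

*Key words:* Bayes factor; Feature selection; Kernel regression; Nested nonparametric models; Symmetric $\alpha$-stable Lévy random field.

## 1 Introduction

Suppose we observe $n$ independent pairs from the model

$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim Q\text{ on }[0,1]^p,\qquad \xi_i\sim\mathrm{No}(0,1),\tag{1}$$

with noise independent of the covariates. The mean function involves only the covariates in an unknown set $S_0$, and we wish to find that set.

The BARK model of Ouyang *et al.* (2008) draws a candidate set $S$ and represents the mean function as

$$g(x)=\sum_j\beta_jK(x,\chi_j),\qquad K(x,\chi)=\exp\Big\{-\sum_{l\in S}\lambda_l(x_l-\chi_l)^2\Big\},\tag{2}$$

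where $(\beta_j,\chi_j)$ are the atoms of a symmetric $\alpha$-stable random measure. In their simulations the posterior discards the noise covariates, but they give no theorem to this effect. Kernel scales are used in the same way with Gaussian process priors (Linkletter *et al.*, 2006; see Cai, 2026, for a review).

A model that omits a relevant covariate is easy to reject. The hard case is a model $S\supsetneq S_0$. Both models are then infinite-dimensional, and both can approximate $f_0$. Their Bayes factor is a ratio of two integrals whose logarithms are usually known only up to constant or logarithmic factors.

Earlier work handles this by showing that the larger model puts far less prior mass near the truth. Ghosal *et al.* (2008) developed this approach for density estimation, and Yang and Pati (2017) used a prior anti-concentration condition for Gaussian process selection with Hölder functions. The closest result is that of Jiang and Tokdar (2021), for a rescaled Gaussian process with independent Gaussian covariates. They require Sobolev smoothness $s>|S_0|/2$, together with a nearly matching lower bound on a Fourier transform of $f_0$. The lower bound makes the larger model contract polynomially more slowly, and it excludes very smooth functions. They note that consistency might persist without such a gap. These regression results concern Gaussian priors, and we know of no selection consistency theorem for stable priors.

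In this paper we compare the two marginal likelihoods directly. Averaging (2) over the irrelevant covariates multiplies each coefficient by a constant. By stability, the result is a draw from the smaller model with a reduced intensity, and the irrelevant coordinates of the kernel locations remain independent given this draw. Their randomness prevents the discarded part of $g$ from being small. This supplies the penalty for an extra covariate, without any lower bound on the roughness of $f_0$.

Projecting a prior onto a submodel is an old way of constructing compatible priors (McCulloch and Rossi, 1992; Dawid and Lauritzen, 2001). Here the priors turn out to be compatible already, up to a bounded density.

Section 2 gives the prior, the projection lemmas and the regression theorems. Section 3 treats the white noise model. Section 4 gives examples, and Section 5 discusses the restrictions. Proofs are in the appendices.

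## 2 Feature Selection with Stable Random Fields

We make two assumptions. The number $p$ may grow with $n$, while $f_0$ and the laws $Q_l$ stay fixed.

**(A1)** $Q=\bigotimes_lQ_l$, and each $Q_l$ has a density on $[0,1]$ between $1/C_0$ and $C_0$.

**(A2)** $f_0\in L_2(Q)$ is a function of the covariates in $S_0=\{1,\dots,d\}$, where $d\ge1$, and $f_0\neq\int f_0\,dQ_j$ in $L_2(Q)$ for each $j\in S_0$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(Q)$. The positive constants $c$ and $C$ may change from line to line.

### 2.1 Prior Distributions

Fix $q$ with $d<q\le p$, and positive probabilities $\rho_0,\dots,\rho_q$. A set $S$ of size $k\le q$ has prior probability $\Pi(S)=\rho_k/\binom pk$. For fixed $p=q$ this includes the beta-binomial prior of BARK.

Given $S$, the prior $\Pi_S$ draws an intensity $\gamma\sim\mathrm{Ga}(a_\gamma,b_\gamma)$, where the second parameter is a rate. Independently, it draws the scales from one of the two selection priors of Ouyang *et al.* (2008):

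$$\text{equal weights: }\lambda_l\equiv\lambda\sim\mathrm{Ga}(a_\lambda,kb_\lambda);\qquad\text{different weights: }\lambda_l\overset{iid}\sim\mathrm{Ga}(a_\lambda/k,b_\lambda).$$

For different weights we always assume $a_\lambda\le1$, which includes their recommended value.

Let $\mu$ be the uniform distribution on $[-1,2]^S$. The mean function is $g(x)=\mathcal L[K(x,\cdot)]$, where

$$\mathbb E\big[e^{i\mathcal L[u]}\mid\gamma,\lambda\big]=\exp\Big\{-\gamma\int|u|^\alpha d\mu\Big\}.$$

For $\alpha<2$, the atoms $(\beta_j,\chi_j)$ of $\mathcal L$ form a Poisson process with intensity $\gamma c_\alpha|\beta|^{-1-\alpha}d\beta\,\mu(d\chi)$, and sums over atoms are symmetric limits (Samorodnitsky and Taqqu, 1994). For $\alpha=2$, $g$ is conditionally a Gaussian process. Expanding $K$ in a power series gives a version of $g$ that is entire, and we use that version.

Let $\mathcal E$ be the event that all $|\beta_j|\le M$. Its probability does not depend on $S$ and is at least $1-CM^{-\alpha}$. For $\alpha=2$, let $\mathcal E$ be the sure event.

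### 2.2 Averaging Out Covariates

Let $S\supsetneq S_0$. Split a point as $(x,z)$ and a kernel location as $(\chi,\zeta)$, according to $S_0$ and $S\setminus S_0$. The kernel factors as $K_0(x,\chi)K_1(z,\zeta)$. Define

$$\bar g(x)=\int g(x,z)\,dQ(z),\qquad h=g-\bar g,\qquad\Lambda=\sum_{l\in S\setminus S_0}\lambda_l,$$

$$\omega(\zeta)=\int K_1(z,\zeta)\,dQ(z)\le1,\qquad\omega_\lambda=\int\omega^\alpha d\mu,\qquad\bar{\mathcal L}[u]=\mathcal L[u(\chi)\omega(\zeta)].$$

Then $\bar g(x)=\bar{\mathcal L}[K_0(x,\cdot)]$. In the next two lemmas, $F$ is any nonnegative measurable function of $(\lambda_{S_0},\bar{\mathcal L})$. Under $\Pi_{S_0}$ we read $\bar{\mathcal L}$ as $\mathcal L$.

**Lemma 1.** *Whatever the law of $z$ on its cube, the following hold.*

*(i) Given $(\gamma,\lambda)$, the field $\bar{\mathcal L}$ is symmetric $\alpha$-stable with intensity $\omega_\lambda\gamma$. For $\alpha<2$ its coefficients are $\bar\beta_j=\omega(\zeta_j)\beta_j$. Given also $\bar{\mathcal L}$, the $\zeta_j$ are independent with law $\omega^\alpha d\mu/\omega_\lambda$.*

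*(ii) Given $\lambda$, the law of $\bar{\mathcal L}$ is at most $C(1+\Lambda)^{qa_\gamma}$ times the law of $\mathcal L$ under $\Pi_{S_0}$.*

*(iii) With equal weights, $\int Fe^{b_\lambda\Lambda/2}\,d\Pi_S\le C\int F\,d\Pi_{S_0}$.*

The second lemma says that $h$ is unlikely to be small if $\bar g$ resembles $f_0$. Put $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function, and let

$$\psi_j=\Psi(f_0)-\int\Psi(f_0)\,dQ_j,\qquad j\in S_0.$$

Because $\Psi$ is strictly increasing, (A2) gives $4\epsilon_0:=\min_j\langle f_0,\psi_j\rangle>0$. Let $\mathcal A$ be the event that $\langle g,\psi_j\rangle\ge\epsilon_0$ for all $j\in S_0$. Further, let

$$\lambda_*=\min\{1,\lambda_1,\dots,\lambda_d\},\qquad v(\chi)=\int K_0(x,\chi)\,dQ(x),\qquad u_l(z)=z_l-\int z_l\,dQ_l.$$

Set $\sigma^2=\sum_j\bar\beta_j^2v(\chi_j)^2$ for $\alpha<2$, and $\sigma^2=2\omega_\lambda\gamma\int v^2d\mu$ for $\alpha=2$.

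**Lemma 2.** *Assume (A1) and (A2). Let $t=1$ for equal weights and $t=a_\lambda/q$ for different weights.*

*(i) For every $\eta>0$, $\Pi_S(\mathcal A,\ \sigma\lambda_*\le\eta)\le\exp(-c/\eta^2)$.*

*(ii) Let $l\in S\setminus S_0$ maximize $\lambda_l$. Given $(\gamma,\lambda,\bar{\mathcal L})$, the variable $\langle h,u_l\rangle$ has a density bounded by $C(1+\Lambda)^3/(\sigma\Lambda)$.*

*(iii) For $0<\epsilon\le1$,*

$$\int F\min\Big\{1,\frac{\epsilon\lambda_*(1+\Lambda)^3}{\Lambda}\Big\}\,d\Pi_S\le C\epsilon^t\int F\,d\Pi_{S_0}.$$

We shall take $F$ to be essentially the likelihood of $\bar g$. The integral on the right is then the marginal likelihood of the true model, which cancels from the Bayes factor.

### 2.3 Selection Consistency

We write $f_0\in H^s$ when $f_0$ is the restriction of a function in the Sobolev space $H^s(\mathbb R^d)$.

#### 2.3.1 Functions of any positive smoothness

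**Theorem 1.** *In model (1), assume (A1) and (A2), and let $f_0$ be bounded and in $H^s$ for some $s>0$. There is $\kappa=\kappa(s,q)>0$ with the following property. Let $0<\alpha\le2$ and $\log p\le n^\kappa$, and use the equal weights prior conditioned on $\mathcal E$, with $n\le M\le\exp(n^\kappa)$. Then*

$$\Pi(S\ne S_0\mid\text{data})=O_P(n^{-1/4}).$$

The choice $M=n$ works for all $s$ at once. The function need not be continuous, and its roughness may vary irregularly from one resolution to the next. The conditioning changes the prior by $O(M^{-\alpha})$ in total variation, and is vacuous for $\alpha=2$.

#### 2.3.2 Uncapped priors and different weights

**Theorem 2.** *There are $\kappa>0$ and $s_*<\infty$, depending only on $q$, with the following property. In model (1), assume (A1), (A2), $f_0\in H^{s_*}$ and $\log p\le n^\kappa$. Let $0<\alpha\le2$, and use the unconditioned prior, either with equal weights or with different weights and $a_\lambda\le1$. Then, with $t$ as in Lemma 2,*

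$$\Pi(S\neq S_0\mid\text{data})=O_P(n^{-t/4}).$$

Neither theorem relies on prior odds that vanish against overfitting. Indeed,

$$\sum_{S\supsetneq S_0}\frac{\Pi(S)}{\Pi(S_0)}=\sum_{k=d+1}^q\frac{\rho_k}{\rho_d}\binom kd\tag{3}$$

is a positive constant. Its independence of $p$ is the multiplicity adjustment described by Scott and Berger (2010).

## 3 Feature Selection in White Noise

In the white noise model we observe $Y(u)=\langle f_0,u\rangle+n^{-1/2}W(u)$ for $u\in L_2(Q)$, where $W$ is the isonormal Gaussian process. The likelihood then factors exactly into a term in $\bar g$ and a term in $h$. Neither smoothness nor a cap is needed. Let $Z_S$ be the marginal likelihood of model $S$.

**Theorem 3.** *Let $0<\alpha\le2$, and use the unconditioned prior in the white noise model.*

*(i) Use equal weights. Let $\emptyset\ne S_0\subsetneq S$, and let $Q$ be any law on the cube under which $X_{S_0}$ and $X_{S\setminus S_0}$ are independent. For every $n$ and every $f_0\in L_2(Q)$ that is a function of $X_{S_0}$,*

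$$\mathbb E_{f_0}[Z_S/Z_{S_0}]\le C,$$

*where $C$ depends only on $q$ and the hyperparameters.*

*(ii) Assume (A1) and (A2), with $p$ fixed. With equal weights, or with different weights and $a_\lambda\le1$, $\Pi(S=S_0\mid Y)\to1$ in probability.*

Part (i) includes ordinary regression on a full factorial design, by taking $Q$ uniform on its $n$ points. It shows that $Z_S/(CZ_{S_0})$ is an e-value for an infinite-dimensional null hypothesis. A Bayes factor always has mean at most one under the null prior predictive law, but a bound under each null parameter is a much stronger property (Grünwald *et al.*, 2024).

## 4 Examples

The first simulation of Ouyang *et al.* (2008) has ten independent uniform covariates, unit noise variance, and

$$f_0(x)=10\sin(\pi x_1x_2)+20(x_3-0.5)^2+10x_4+5x_5.$$

This function is entire, so it has no finite limit of smoothness. Theorem 2 applies with $p=q=10$ and $\alpha=a_\lambda=1$. Under both priors of Section 2.1, the posterior probability of $\{1,\dots,5\}$ tends to one. The theorem also covers every nonconstant polynomial in fewer than $q$ variables.

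At the other extreme, let $f_0$ be the indicator of a disc inside the unit square, observed with Gaussian noise. It lies in $H^s$ only for $s<1/2$, which is below $d/2=1$. Theorem 1 still applies.

## 5 Discussion

The stable law has a role in feature selection beyond its heavy tails. With a product kernel, it keeps the family of priors closed under averaging out a covariate. This lets us compare nested models without knowing their contraction rates.

Our prior differs from the one implemented by Ouyang *et al.* (2008). We use the stable field itself instead of its finite approximation, omit the intercept, and take the noise variance as known. The locations have a fixed continuous law instead of sitting at the data points. The intensity has a gamma prior, as in Wolpert *et al.* (2011). The last two choices and the independence of the covariates are essential to our proofs.

The regression theorems do not contain that of Jiang and Tokdar (2021), whose design and prior are different and who allow faster growth of $p$. Our $\kappa$ is small and our $s_*$ is large. We have not settled the case of rough functions in model (1) under an uncapped stable prior or under different weights. Probit classification also remains open.

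## Appendices

## A Proof of Lemmas 1 and 2

**Lemma 1.** We have $\int|u\omega|^\alpha d\mu=\omega_\lambda\int|u|^\alpha d\mu$, which identifies the law of $\bar{\mathcal L}$. For $\alpha<2$, the substitution $\bar\beta=\omega(\zeta)\beta$ maps the Poisson intensity to

$$\omega_\lambda\gamma\,c_\alpha|\bar\beta|^{-1-\alpha}d\bar\beta\,\mu(d\chi)\times\omega(\zeta)^\alpha\mu(d\zeta)/\omega_\lambda.$$

This product form proves (i).

Since $\omega\le1$ and $\alpha\le2$,

$$1\ge\omega_\lambda\ge\Big(\int\omega\,d\mu\Big)^2\ge c\prod_{l\in S\setminus S_0}(1+\lambda_l)^{-1}.\tag{4}$$

The density of $\omega_\lambda\gamma$ is at most $\omega_\lambda^{-a_\gamma}$ times that of $\gamma$, which gives (ii). With equal weights, the ratio of the densities of $\lambda$ under $\Pi_S$ and $\Pi_{S_0}$ is $(k/d)^{a_\lambda}e^{-b_\lambda\Lambda}$. Together with (ii), this gives (iii). ∎

**Lemma 2(i).** Condition on $(\gamma,\lambda)$, and choose $j\in S_0$ with the smallest scale. Then $\langle g,\psi_j\rangle=\bar{\mathcal L}[u]$, where $u(\chi)=\langle K_0(\cdot,\chi),\psi_j\rangle$.

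We claim that $|u|\le C\lambda_*v$. This is clear if $\lambda_*=1$. Otherwise the $j$th factor of $K_0$ lies in $[e^{-4\lambda_*},1]$. Replacing that factor by one makes the inner product vanish, and the claim follows.

For $\alpha<2$, condition also on all $(|\bar\beta_i|,\chi_i)$. The signs are independent and symmetric, and $\sum_i\bar\beta_i^2u(\chi_i)^2\le C\lambda_*^2\sigma^2$. Hoeffding's inequality gives (i). For $\alpha=2$, $\bar{\mathcal L}[u]$ is centered normal with variance at most $C\lambda_*^2\sigma^2$.

**(ii).** Let $U(\zeta_l)$ be the mean of $u_l$ under the law proportional to $e^{-\lambda_l(z_l-\zeta_l)^2}dQ_l(z_l)$. This law has density at most $C(1+\lambda_l)$. A density bounded by $B$ has variance at least $1/(12B^2)$, so

$$U'(\zeta_l)=2\lambda_l\operatorname{Var}_{\zeta_l}(z_l)\ge c\lambda_l(1+\lambda_l)^{-2}.$$

Under the product law $\omega^\alpha d\mu/\omega_\lambda$, the coordinate $\zeta_l$ has density at most $C(1+\lambda_l)$, by (4) in one dimension. Since $\Lambda/q\le\lambda_l\le\Lambda$, the variable $U(\zeta_l)$ has density at most $C(1+\Lambda)^3/\Lambda$.

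Now $\langle h,u_l\rangle=\langle g,u_l\rangle=\mathcal L[v\omega U]$. For $\alpha<2$ this is $\sum_j\bar\beta_jv(\chi_j)U(\zeta_{jl})$. We use the following result (Rudelson and Vershynin, 2015, Theorem 1.2): if independent variables have densities bounded by $B$, any finite linear combination with coefficient vector of Euclidean norm one has density bounded by $\sqrt2B$. Apply it, using Lemma 1(i), to finitely many terms carrying at least half of $\sigma^2$. Adding the independent remainder preserves the bound.

For $\alpha=2$, the conditional law given $\bar{\mathcal L}$ is normal with variance $\sigma^2\operatorname{Var}U(\zeta_l)$, and the same bound follows.

**(iii).** With equal weights $\lambda_*\le\Lambda$, so Lemma 1(iii) applies.

With different weights, put $r=a_\lambda(k-d)/k\in[a_\lambda/q,1)$. The ratio of the densities of $\lambda_{S_0}$ under the two models is

$$C\prod_{j\in S_0}\lambda_j^{-r/d}\le C\lambda_*^{-r}.$$

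Also $\Lambda\sim\mathrm{Ga}(r,b_\lambda)$, independently of $\lambda_{S_0}$. Since $r<1$, splitting the integral at $y$ gives

$$\mathbb E\big[(1+\Lambda)^{3+qa_\gamma}\min(1,y/\Lambda)\big]\le Cy^r,\qquad0<y\le1.$$

Use Lemma 1(ii) and take $y=\epsilon\lambda_*$. The powers of $\lambda_*$ cancel, leaving $C\epsilon^r\le C\epsilon^t$. ∎

## B Sieves, Prior Mass and Random Design

Set

$$\theta=\frac{\min(s,1)}{10q},\qquad\tau=\frac\theta{4q},\qquad D=\lceil n^{2\kappa}\rceil,\qquad H=Mn^5.$$

We write $A\lesssim B$ for $A\le D^CB$. Exponents $C$ of $D$ depend only on $q$, and $D$ absorbs all other constant factors. We choose $\kappa$ so small that each of the finitely many powers $D^C$ below is at most $n^{\tau/10}$. All statements are for large $n$, uniformly in $S$ and in the integer resolution $m$. Write $k=|S|$ and $N=m^k$.

### B.1 Analytic sieves

Let $U_m=\{y\in\mathbb C:\operatorname{dist}(y,[0,1])<1/m\}$. Let $\mathcal F_m^S$ consist of the real functions on $[0,1]^S$ that extend holomorphically to $U_m^S$ with modulus at most $H$. Put $\mathcal F_m=\mathcal F_m^{S_0}$. This set is convex, contains zero, and is compact in $L_2(Q)$ by Montel's theorem. If $g\in\mathcal F_m^S$, then $\bar g\in\mathcal F_m$.

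**Lemma 3.** *If $N\le n$, $\gamma\le n^2$ and $\max_l\lambda_l\le m^2$, then $\Pi_S(\mathcal E,\ g\notin\mathcal F_m^S\mid\gamma,\lambda)\le2e^{-n^2}$.*

*Proof.* For $|u|\le1$, the exponential formula for Poisson processes and the bound $\cosh y-1\le y^2$ on $[-1,1]$ give

$$\mathbb E[1_{\mathcal E}e^{|\mathcal L[u]|/M}\mid\gamma,\lambda]\le2e^{C\gamma}.$$

This also holds for $\alpha=2$. For any family $|u_y|\le1$ and any probability measure $\nu$, the inequalities of Jensen and Markov therefore give

$$\Pi_S\Big(\mathcal E,\ \int|\mathcal L[u_y]|\,\nu(dy)>Mn^3\ \Big|\ \gamma,\lambda\Big)\le e^{-n^2}\qquad(\gamma\le n^2).\tag{5}$$

On $U_{m/2}^S$ the kernel has modulus at most $e^{4k}$. Apply (5) to its rescaled real and imaginary parts, with $\nu$ uniform on that set. By the mean value inequality on polydiscs of radius $1/m$, the supremum of $|g|$ on $U_m^S$ is at most $CN\int|g|\,d\nu\le H$. ∎

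The excluded event $\gamma>n^2$ has prior probability at most $e^{-cn^2}$.

As in van der Vaart and van Zanten (2009), we approximate analytic functions by piecewise polynomials. Divide $[0,1]^S$ into $N$ cells of side $1/m$. Let $\mathcal W_m^S$ consist of the functions that are polynomials of degree less than $D$ in each variable on each cell. Its dimension is $ND^k$. Expansion in Legendre polynomials gives, on each cell $A$,

$$\sup_Aw^2\lesssim N\int_Aw^2\,dQ,\qquad w\in\mathcal W_m^S.\tag{6}$$

For $g\in\mathcal F_m^S$, take the Taylor polynomial at each cell center. By Cauchy's estimates, its error on the polydisc of radius $3/(4m)$ is at most

$$Hk4^k(3/4)^D\le e^{-D/4}.\tag{7}$$

Since $\log H=o(D)$, this replacement changes each norm and inner product below by at most $e^{-D/5}$. We therefore apply inequalities for $\mathcal W_m^S$ to elements of $\mathcal F_m^S$ and their differences, and suppress these errors.

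### B.2 Prior mass

**Lemma 4.** *Let $m^d\le n^{1-\theta}$, $f\in\mathcal F_m$ and $\|f\|\le\|f_0\|$. Under either scale prior,*

$$\Pi_{S_0}(\mathcal E,\ \|g-f\|_\infty\le n^{-3})\ge\exp(-D^Cm^{d\vee2}).$$

*Proof.* Require all $\lambda_l\in[m^2D^6,2m^2D^6]$. This has probability at least $\exp(-Cm^2D^6)$, and we fix such a $\lambda$. Put $r_l=(2\lambda_l)^{-1/2}$, $\delta=1/(mD^2)$ and $m'=2mD^3$.

We first write $f$ as an integral of kernels. Bernstein's growth inequality bounds a polynomial of degree at most $D$ at $y\in\mathbb C$ by $|y+\sqrt{y^2-1}|^D$ times its supremum on $[-1,1]$, with the branch of larger modulus. Apply it in each coordinate and use (7). This gives $|f|\le C(1+\sup_A|f|)$ at complex points within coordinatewise distance $2\delta$ of a cell $A$.

Let $G,G'$ be independent standard normal vectors. With coordinatewise products, define the real function

$$w(\chi)=\mathbb E\big[f(\chi+irG);\ \|G\|_\infty\le D\big],\qquad\chi\in[-\delta,1+\delta]^d,$$

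and set $w=0$ elsewhere. The growth bound and (6) give $\int w^2d\chi\lesssim1$. For $x\in[0,1]^d$ put

$$f_1(x)=\mathbb E\,w(x+rG')=\prod_l(\lambda_l/\pi)^{1/2}\int K_0(x,\chi)w(\chi)\,d\chi.$$

On the event $\max_l|G'_l+iG_l|\le D$, neither truncation in $w$ has any effect. By rotation invariance and the mean value property, the conditional mean of $f(x+r(G'+iG))$ on this event is $f(x)$. Hence $\|f_1-f\|_\infty\le2dHe^{-D^2/2}$.

*Case $\alpha<2$.* The measure representing $f_1$ has total variation $\lesssim m^d$. Each kernel is within $e^{-D/4}$ of its Taylor approximation in $\mathcal W_{m'}^{S_0}$, a space of dimension $\lesssim m^d$. By Carathéodory's theorem, $f_1$ is uniformly within $n^{-5}$ of a sum of $J\lesssim m^d$ kernels with $\sum|\beta_j|\le n/2$.

Round the locations to a grid of mesh $n^{-10}$, merge coincident kernels, and delete those with $|\beta_j|<2n^{-10}$. Around each remaining $(\beta_j,\chi_j)$ place an open box of side $n^{-10}$. These boxes are disjoint. Any choice of one atom per box gives a function within $n^{-4}$ of $f_1$.

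Require $\gamma\in[n^{-30},2n^{-30}]$, which has probability at least $n^{-C}$. Each box then has Lévy mass at least $n^{-C}$, and $\{|\beta|>n^{-10}\}$ has mass at most one. With probability at least $e^{-1}n^{-CJ}$, this region has one atom in each box and no others. In particular $\mathcal E$ holds.

The smaller atoms give an independent centered field with pointwise second moment at most $C\gamma$ on $U_{m'/2}^d$. By the mean value inequality, its expected supremum on the cube is at most $Cm'^d\gamma^{1/2}$. The supremum is thus at most $n^{-4}$ with probability at least $1/2$. Multiplying these probabilities proves the bound.

*Case $\alpha=2$.* Require $\gamma\in[m^d,2m^d]$, which has probability at least $e^{-Cm^d}$. The squared Cameron–Martin norm of $f_1$ is then $\lesssim m^{2d}/\gamma\le m^d$.

By (7), the set $\mathcal F_{m'}$ is covered by $\exp(D^Cm^d)$ uniform balls of radius $n^{-4}$. By Lemma 3, one of them has probability at least $\frac12\exp(-D^Cm^d)$. By Anderson's inequality, so does the ball centered at zero. Shifting its center to $f_1$ multiplies the probability by at least $\exp(-\|f_1\|_{CM}^2/2)$. ∎

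### B.3 Random design

Write $\langle w,w'\rangle_n=\sum_iw(X_i)w'(X_i)$, with norm $\|\cdot\|_n$. The log likelihood ratio against $f_0$ is

$$\ell(g)=\langle\xi,g-f_0\rangle_n-\tfrac12\|g-f_0\|_n^2.$$

Let $g^*=g_m^*$ be the $L_2(Q)$ projection of $f_0$ onto $\mathcal F_m$, and let $e=e_m=f_0-g^*$. Both have norm at most $\|f_0\|$. Independence of the covariates and convexity of $\mathcal F_m$ give

$$\langle e,h\rangle=0,\qquad\langle e,g-g^*\rangle=\langle e,\bar g-g^*\rangle\le0\qquad(g\in\mathcal F_m^S).\tag{8}$$

Truncating the Fourier transform of an extension of $f_0$ at frequency $m$ gives an element of $\mathcal F_m$ when $m^d\le n$. Hence $\|e_m\|\le Cm^{-s}$.

**Lemma 5.** *With probability tending to one, the following hold for all $S\supseteq S_0$ with $k\le q$, all $m$ with $N\le n^{1-3\theta}$, and all $w,w'\in\mathcal W_m^S$:*

$$|\langle w,w'\rangle_n-n\langle w,w'\rangle|\lesssim\sqrt{nN}\,\|w\|\|w'\|,\tag{9}$$

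$$|\langle e,w\rangle_n-n\langle e,w\rangle|\lesssim\sqrt{nN}\,\big(\|e\|+\sqrt{N/n}\big)\|w\|,\tag{10}$$

$$|\langle\xi,w\rangle_n|\lesssim\sqrt{nN}\,\|w\|,\qquad\|\xi\|_n+\|e\|_n\le n,\tag{11}$$

$$-n\|e\|^2-D^Cm^d\le\ell(g^*)\le-n\|e\|^2/4+D^Cm^d.\tag{12}$$

*Proof.* For a bounded function $u$, Bernstein's inequality gives, with probability at least $1-2e^{-D}$,

$$\Big|\sum_iu(X_i)-n\int u\,dQ\Big|\le C\big(\sqrt{nD}\,\|u\|+D\|u\|_\infty\big).$$

Choose an orthonormal basis $\{\varphi\}$ of $\mathcal W_m^S$ with each element supported on one cell. By (6), $\sum_\varphi\varphi^2\lesssim N$ pointwise.

Take $u=\varphi\varphi'$. The Gram matrix is block diagonal with blocks of size $D^k$, so (9) follows.

Next take $u=e\varphi$. Boundedness of $f_0$ and (6) give $\sum_A\sup_Ae^2\lesssim N$. The squared deviations therefore sum over $\varphi$ to $\lesssim nN\|e\|^2+N^2$, which proves (10).

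Taking $u=e^2$ and using $\|e\|_\infty^2\lesssim m^d$ gives

$$\big|\|e\|_n^2-n\|e\|^2\big|\le n\|e\|^2/10+D^Cm^d.$$

Finally, $|\langle\xi,u\rangle_n|\le\sqrt{2D}\|u\|_n$ with probability at least $1-2e^{-D}$. Applying this to $u=\varphi$ and $u=e$, and noting that $\|\xi\|_n=O_P(\sqrt n)$, gives (11) and (12).

We have used $\exp\{O(n^\kappa)\}$ events in all, so a union bound finishes the proof. ∎

### B.4 Narrow kernels

For $m\ge n^\tau$, divide $[0,1]^S$ into $\lfloor m/D\rfloor^k$ congruent cubes $B$. Let $B^\circ$ be the concentric cube with half the side, and let $O$ be the union of the $B^\circ$. Define

$$\Gamma(g)=\int_Of_0\Psi(g)\,dQ.$$

As the mesh shrinks, $1_O$ converges weakly to $2^{-k}$. The function $f_0\Psi(f_0)$ is nonnegative and not almost everywhere zero. By (A1), there is thus a constant $c_1>0$ with $\Gamma(f_0)\ge4c_1$.

**Lemma 6.** *With equal weights, if $m\ge n^\tau$ and $N\le n$, then*

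$$\Pi_S(\mathcal E,\ \lambda>m^2/4,\ \Gamma(g)\ge2c_1)\le\exp(-cN/D^k).$$

*Proof.* Let $g_B(x)=\mathcal L[K(x,\cdot)1_B]$. If $x\in B^\circ$ and $\chi\notin B$, then $K(x,\chi)\le e^{-D^2/64}$. By (5), on $\mathcal E$ and outside prior mass $e^{-cn^2}$,

$$\sum_B\int_{B^\circ}|g-g_B|\,dQ\le Mn^3e^{-D^2/64}\to0.$$

Since $\Psi$ is Lipschitz, $\Gamma(g)\ge2c_1$ then forces $\sum_B\int_{B^\circ}f_0\Psi(g_B)\,dQ\ge c_1$. Given $\gamma$, $\lambda$ and $\mathcal E$, these summands are independent, symmetric, and bounded by $CD^k/N$. Hoeffding's inequality gives the result. ∎

## C Proof of Theorems 1 and 2

Let $Z_S=\int_{\mathcal E}e^{\ell(g)}d\Pi_S$. We call the part of this integral over a given set its *contribution*. We shall find an event $\Omega$, with probability tending to one, such that

$$\mathbb E[1_\Omega Z_S/Z_{S_0}]\le\begin{cases}e^{-cn},&S\not\supseteq S_0,\\ Cn^{-t/4},&S\supsetneq S_0.\end{cases}\tag{13}$$

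Theorem 1 then follows from (3), the bound $1/\Pi(S_0)\le Cp^d$, and Markov's inequality. The event $\Omega$ is the event of Lemma 5, intersected with the events defined in Steps 2 and 3.

**Step 1. The denominator.** By (11), $\ell(g)\ge\ell(g^*)-1$ when $\|g-g^*\|_\infty\le n^{-3}$. Lemma 4 thus gives, on $\Omega$,

$$Z_{S_0}\ge\exp\{\ell(g_m^*)-D^Cm^{d\vee2}\}\qquad(m^d\le n^{1-3\theta}).\tag{14}$$

Take $m=\lceil n^{1/(2q)}\rceil$, and use (12) with $\|e_m\|\le Cm^{-s}$. This yields

$$Z_{S_0}\ge\exp(-n^{1-4\theta}).\tag{15}$$

If $P_g$ is the law of the data under $g$, then $\mathbb E[1_\Omega e^{\ell(g)}]=P_g(\Omega)$. By (15), sets of prior mass at most $\exp(-2n^{1-4\theta})$ can be discarded when $S\supsetneq S_0$. So can sets on which $P_g(\Omega)\le e^{-cn}$.

**Step 2. Omitted covariates.** For $j\in S_0$, the statistic $n^{-1}\sum_i\psi_j(X_i)\operatorname{sign}(Y_i)$ has mean $\langle\psi_j,\Psi(g)\rangle$ under $P_g$. This equals $\|\psi_j\|^2>0$ for $g=f_0$, and zero if $j\notin S$. Require on $\Omega$ that each statistic exceed $\|\psi_j\|^2/2$. Hoeffding's inequality gives $P_g(\Omega)\le e^{-cn}$ when $S\not\supseteq S_0$. With (15), this proves the first line of (13).

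**Step 3. Very narrow kernels.** From now on $S\supsetneq S_0$. Let $m_0$ be the power of two in $[n^\tau,2n^\tau)$, and let $m_1$ be the largest power of two with $m_1^k\le n^{1-3\theta}$. With $O$ constructed at resolution $m_1$, require on $\Omega$ that

$$n^{-1}\sum_i1_O(X_i)f_0(X_i)\operatorname{sign}(Y_i)\ge3c_1.$$

The left side has mean $\Gamma(g)$ under $P_g$. By Hoeffding's inequality, the requirement holds for all $S$ with probability tending to one, while $P_g(\Omega)\le e^{-cn}$ if $\Gamma(g)<2c_1$. By Lemma 6 and Step 1, we can discard $\{\lambda>m_1^2\}$.

**Step 4. Localization.** The remaining scales form $O(\log n)$ shells. The first is $\{\max_l\lambda_l\le m_0^2\}$, with resolution $m=m_0$. The others are $\{m^2/4<\lambda\le m^2\}$, for powers of two $m_0<m\le m_1$. Fix a shell. By Lemma 3 we may assume $g\in\mathcal F_m^S$.

With $r=\sqrt n\|g-g^*\|$, inequalities (8)–(11) give

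$$\ell(g)-\ell(g^*)=\langle\xi+e,g-g^*\rangle_n-\tfrac12\|g-g^*\|_n^2\le D^C\sqrt N\,r-r^2/4.$$

Choose $R=D^{C'}N$, with $C'$ so large that the right side is always at most $R$, and is at most $-R/8$ when $r^2>R$. Since $d\vee2\le k$, we may also arrange by (14) that

$$Z_{S_0}\ge\exp\{\ell(g^*)-R/16\}.\tag{16}$$

If $\|e\|>n^{-\theta}$, then (12) gives $\ell(g)\le-n^{1-2\theta}/8$ on $\mathcal F_m^S$, and (15) disposes of the shell. Assume therefore that $\|e\|\le n^{-\theta}$. By (16), the part with $r^2>R$ contributes at most $e^{-R/16}Z_{S_0}$.

It remains to treat the set $\mathcal N$ of parameters in the shell for which $\mathcal E$ holds, $g\in\mathcal F_m^S$ and $n\|g-g^*\|^2\le R$. This set does not depend on the data. On it, $\|g-f_0\|\to0$ uniformly, so $\mathcal A$ holds and $\Gamma(g)\ge2c_1$. By orthogonality, $n\|h\|^2\le R$ and $n\|\bar g-g^*\|^2\le R$. Put $\Delta=Nn^{-\theta/2}$.

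**Step 5. Higher shells with $k\ge3$.** On $\mathcal N$, (8) and (10) give $\langle e,g-g^*\rangle_n\le\Delta$. Hence

$$e^{\ell(g)}\le e^{\ell(g^*)+\Delta}\exp\{\langle\xi,g-g^*\rangle_n-\tfrac12\|g-g^*\|_n^2\}.$$

The last factor has mean one. Here $d\vee2\le k-1$. By (14) and Lemma 6, the contribution of $\mathcal N$ to the left side of (13) is at most

$$\exp\{\Delta+D^CN/m-cN/D^k\}\le e^{-m}.$$

**Step 6. Separating the noise.** For the remaining shells we use the projection lemmas. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(w(X_i))_i$ with $w\in\mathcal W_m^{S_0}$, and put $h^\perp=(I-P)h$.

The function $h$ is orthogonal in $L_2(Q)$ to all functions of $x$. On $\mathcal N$, (9)–(11) therefore give

$$\|Ph\|_n\lesssim n^{-\theta}\sqrt N,\qquad\|P\xi\|_n\lesssim\sqrt N,\qquad|\langle e+g^*-\bar g,h\rangle_n|\lesssim n^{-\theta}N.$$

It follows that

$$\ell(g)-\ell(\bar g)=\langle\xi+e+g^*-\bar g,h\rangle_n-\tfrac12\|h\|_n^2\le\langle\xi,h^\perp\rangle_n-\tfrac12\|h^\perp\|_n^2+\Delta.\tag{17}$$

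If $\bar g\in\mathcal F_m$ and no coefficient of $\bar{\mathcal L}$ exceeds $M$ in absolute value, define

$$F=\exp\{\langle P\xi+e,\bar g-g^*\rangle_n-\tfrac12\|\bar g-g^*\|_n^2\}.$$

Otherwise set $F=0$. Both conditions hold on $\mathcal N$, because $\omega\le1$. Where $F>0$, (7) and (11) show that $\log F=\ell(\bar g)-\ell(g^*)+o(1)$ uniformly.

Thus $Z_{S_0}\ge\frac12e^{\ell(g^*)}\int F\,d\Pi_{S_0}$ on $\Omega$. For any nonrandom $\mathcal N'\subseteq\mathcal N$, (17) gives

$$\frac{1_\Omega}{Z_{S_0}}\int_{\mathcal N'}e^{\ell(g)}d\Pi_S\le Ce^\Delta\,\frac{\int_{\mathcal N'}F\exp\{\langle\xi,h^\perp\rangle_n-\frac12\|h^\perp\|_n^2\}\,d\Pi_S}{\int F\,d\Pi_{S_0}}.$$

Given the design and $P\xi$, the function $F$ is fixed and the exponential factor has mean one. The contribution of $\mathcal N'$ to (13) is therefore at most

$$Ce^\Delta\,\mathbb E\bigg[\frac{\int_{\mathcal N'}F\,d\Pi_S}{\int F\,d\Pi_{S_0}}\bigg].\tag{18}$$

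**Step 7. Higher shells with $k=2$.** Here $\Lambda=\lambda>m^2/4$ and $\Delta=m^2n^{-\theta/2}$. By Lemma 1(iii), (18) with $\mathcal N'=\mathcal N$ is at most $C\exp(\Delta-b_\lambda m^2/8)\le e^{-m}$.

**Step 8. The first shell.** Now $n^{2\tau}\le N\le2^qn^{\theta/4}$. Hence $\Delta\le1$ and $R=o(N^2)$. By Lemma 2(i) and Step 4, the part of $\mathcal N$ with $\sigma\lambda_*\le1/N$ contributes at most $\exp(2R-cN^2)Z_{S_0}$.

Let $\mathcal N'$ be the rest of $\mathcal N$. On it, $|\langle h,u_l\rangle|\le\sqrt{R/n}$ and $1/\sigma<N\lambda_*$. Lemma 2(ii) gives

$$\Pi_S(\mathcal N'\mid\gamma,\lambda,\bar{\mathcal L})\le\min\Big\{1,\ CN\sqrt{R/n}\ \frac{\lambda_*(1+\Lambda)^3}\Lambda\Big\}.$$

Since $CN\sqrt{R/n}\le n^{-1/4}$, Lemma 2(iii) bounds (18) by $Cn^{-t/4}$.

All other contributions are smaller than every power of $n$. Summing over the shells proves (13), and with it Theorem 1. ∎

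**Proof of Theorem 2.** Choose $\theta,\tau,\kappa$ as for $s=1$. Put $M=\exp(n^\kappa)$ and $s_*=2q/\kappa$. Since $s_*>d/2$, the function $f_0$ is bounded.

We first improve (15). Apply Lemmas 4 and 5 to the single model $S_0$, with cap $n$ and with $\kappa$ replaced by a much smaller number, so that the corresponding factor $D^C$ is at most $n^{\kappa/8}$. No condition on $p$ is needed for a single model. With $m=\lceil n^{\kappa/(4q)}\rceil$ we have $n\|e_m\|^2\le C$. Hence (12) and (14) give

$$Z_{S_0}\ge\exp(-n^{\kappa/2})$$

with probability tending to one. Add this requirement to $\Omega$, and return to the original $\kappa$ and $M$.

Removing the restriction to $\mathcal E$ only increases the marginal likelihood of $S_0$. Step 2 did not use the cap. For $S\supsetneq S_0$, the events $\mathcal E^c$ and $\{\max_l\lambda_l>m_0^2\}$ have prior mass at most $\exp(-cn^\kappa)$, so they can now be discarded. Only the first shell remains. It is covered by Steps 4, 6 and 8, which hold for both scale priors. ∎

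## D Proof of Theorem 3

Here $\ell(g)=\sqrt nW(g-f_0)-n\|g-f_0\|^2/2$ and $Z_S=\int e^{\ell(g)}d\Pi_S$. For $S\supsetneq S_0$, orthogonality gives

$$e^{\ell(g)}=e^{\ell(\bar g)}\exp\{\sqrt nW(h)-n\|h\|^2/2\}.\tag{19}$$

Let $\mathcal G$ be generated by $W$ on functions of $x$. The last factor is independent of $\mathcal G$ and has mean one. By Lemma 1(iii),

$$\mathbb E[Z_S\mid\mathcal G]=\int e^{\ell(\bar g)}d\Pi_S\le CZ_{S_0}.$$

Since $Z_{S_0}$ is $\mathcal G$-measurable, this proves (i).

For (ii), apply Lemma 4, whose proof uses no smoothness of $f_0$, to polynomial projections of $f_0$. Every ball $B_\epsilon=\{\|g-f_0\|\le\epsilon\}$ then has positive mass under $\Pi_{S_0}$. Jensen's inequality gives

$$\log Z_{S_0}\ge\log\Pi_{S_0}(B_\epsilon)-n\epsilon^2/2-O_P(\sqrt n)$$

for each fixed $\epsilon>0$. Hence there is $T=T_n\to\infty$, with $T\le n^{1/6}$, such that $Z_{S_0}\ge\exp(-n/T^5)$ with probability tending to one.

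Let $\Omega$ be the event that this bound holds, that $Y(\psi_j)\ge2\epsilon_0$ for all $j\in S_0$, and that $|W(u_l)|\le T$ for all $l\notin S_0$. Its probability tends to one.

If $g\notin\mathcal A$, then $P_g(\Omega)\le e^{-cn}$. Such $g$ can be discarded, and they include all models that omit a relevant covariate. For $S\supsetneq S_0$, Lemma 2(i) shows that $\mathcal A\cap\{\sigma\lambda_*\le T^2/\sqrt n\}$ has prior mass at most $\exp(-cn/T^4)$. This set can be discarded too.

On the remaining set, choose $l$ as in Lemma 2(ii). By the Gaussian shift formula,

$$\mathbb E\big[1\{|W(u_l)|\le T\}\,e^{\sqrt nW(h)-n\|h\|^2/2}\mid\mathcal G\big]=\mathbb P\big(|W(u_l)+\sqrt n\langle h,u_l\rangle|\le T\big).$$

Average this over the prior given $(\gamma,\lambda,\bar{\mathcal L})$. By Lemma 2(ii) and $\sigma\lambda_*>T^2/\sqrt n$, the result is at most

$$C\min\Big\{1,\frac{\lambda_*(1+\Lambda)^3}{T\Lambda}\Big\}.$$

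Now use (19) and Lemma 2(iii), with $F=e^{\ell(\bar g)}$ and $\epsilon=1/T$. The contribution of the remaining set to $1_\Omega Z_S/Z_{S_0}$ has mean at most $CT^{-t}\to0$. There are finitely many models, so (ii) follows. ∎

## References

- Cai, J. (2026) Sparsity by default: the theory and practice of ARD in Gaussian process regression for variable selection. arXiv:2609.33550.
- Dawid, A. P. and Lauritzen, S. L. (2001) Compatible prior distributions. In *Bayesian Methods with Applications to Science, Policy and Official Statistics* (ed. E. I. George), pp. 109–118.
- Ghosal, S., Lember, J. and van der Vaart, A. (2008) Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.*, **2**, 63–89.
- Grünwald, P., de Heide, R. and Koolen, W. (2024) Safe testing. *J. R. Stat. Soc. B*, **86**, 1091–1128.
- Jiang, S. and Tokdar, S. T. (2021) Variable selection consistency of Gaussian process regression. *Ann. Stat.*, **49**, 2491–2505.
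- Linkletter, C., Bingham, D., Hengartner, N., Higdon, D. and Ye, K. Q. (2006) Variable selection for Gaussian process models in computer experiments. *Technometrics*, **48**, 478–490.
- McCulloch, R. E. and Rossi, P. E. (1992) Bayes factors for nonlinear hypotheses and likelihood distributions. *Biometrika*, **79**, 663–676.
- Ouyang, Z., Clyde, M. A. and Wolpert, R. L. (2008) Bayesian additive regression kernels. Manuscript, Department of Statistical Science, Duke University.
- Rudelson, M. and Vershynin, R. (2015) Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, **2015**, 9594–9617.
- Samorodnitsky, G. and Taqqu, M. S. (1994) *Stable Non-Gaussian Random Processes*. New York: Chapman & Hall.
- Scott, J. G. and Berger, J. O. (2010) Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Stat.*, **38**, 2587–2619.
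- van der Vaart, A. W. and van Zanten, J. H. (2009) Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Stat.*, **37**, 2655–2675.
- Wolpert, R. L., Clyde, M. A. and Tu, C. (2011) Stochastic expansions using continuous dictionaries: Lévy adaptive regression kernels. *Ann. Stat.*, **39**, 1916–1962.
- Yang, Y. and Pati, D. (2017) Bayesian model selection consistency and oracle inequality with intractable marginal likelihood. arXiv:1701.00311.
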